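# Stably Scalable Frames and a Sharp Steinitz Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a finite frame for $\mathbb R^N$, $N\ge2$, *stably scalable* if every sufficiently small perturbation of it can be rescaled to a tight frame. We prove that each such frame contains a stably scalable subframe with at most $N^2-N+2$ vectors, and that this number is optimal. More precisely, a stably scalable frame with $M$ vectors, none of which can be removed without losing this property, exists if and only if $N(N+1)/2\le M\le N^2-N+2$. As an application, we determine up to an additive error of two how many pairs of minimal vectors are needed, in the worst case, to verify Voronoi's criterion for an extreme lattice in dimension $N\ge 3$.

## 1. Introduction

A frame is scalable if it can be made tight by changing only the lengths of its vectors. This notion was introduced in [10]. In [9], Kutyniok, Okoudjou and Philipp studied it by means of convex geometry. They used a quadratic map $F:\mathbb R^N\to\mathbb R^d$, $d=(N-1)(N+2)/2$, for which a frame $\Phi$ of nonzero vectors is scalable exactly when $0\in\operatorname{co}F(\Phi)$. The number $d+1=N(N+1)/2$ appears in two of their results. By Carathéodory's theorem, a scalable frame has a scalable subframe with at most $d+1$ vectors. Moreover, the scalable frames with fewer than $d+1$ vectors form a set without interior points.

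Together, these results raise a question. Suppose that $\Phi$ remains scalable under all small perturbations. Each perturbed frame then has a scalable subframe with $d+1$ vectors, but the choice of that subframe may depend on the perturbation. *How many vectors must be kept if the subframe is to be chosen in advance?* The frame $\{e_1,e_2,e_1+e_2,e_1-e_2\}$ for $\mathbb R^2$ shows that $d+1$ vectors need not suffice.

We have not found this question in the literature. Minimal scalings and the polytope of all scalings were studied in [3, 4], and quantitative measures of scalability in [5]. The corresponding minimality question for phase retrieval was answered in [7], where the sharp bound in the real case is $N(N+1)/2$. For our problem, the best available bound comes from Steinitz's theorem [14], or equivalently from the theory of positive bases [6]; see [8] for a recent account in the language of frames. It equals $2d=N^2+N-2$. This is optimal for arbitrary subsets of $\mathbb R^d$, but it takes no account of the quadratic structure of $F$.

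We make three contributions. First, we lower Steinitz's bound by $2N-4$, to $N^2-N+2$. The main step is an inequality for spaces spanned by symmetric matrices of rank one and two. Second, we construct minimal stably scalable frames of every size from $N(N+1)/2$ to $N^2-N+2$, so the new bound is exact for all $N\ge2$. Third, we apply the result to extreme lattices. All frames in this paper are real and finite.

Section 2 introduces and characterizes stable scalability. The upper bound is proved in Section 3. Section 4 contains the construction and the application to lattices.

## 2. Preliminaries

Throughout, $N\ge2$ and $[M]=\{1,\dots,M\}$. The space $S_N$ of real symmetric $N\times N$ matrices has dimension
$$D:=N(N+1)/2=d+1.$$
For a subspace $L\subset\mathbb R^N$, we write $S(L)$ for the space of matrices in $S_N$ whose range lies in $L$. If $\dim L=k$, then $\dim S(L)=k(k+1)/2$.

A *frame* is a family $\Phi=\{\varphi_k\}_{k=1}^M$ which spans $\mathbb R^N$. As in [9], we put $X_\Phi=\{\varphi_k\varphi_k^T:k\in[M]\}$. A *scaling* of $\Phi$ is a vector $c\in[0,\infty)^M$ with
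$$\sum_{k=1}^M c_k\varphi_k\varphi_k^T=\mathrm{Id}.$$
The frame is *scalable* if it has a scaling, and *strictly scalable* if it has one with all entries positive. The scalable frames form a subset $\mathcal{SC}(M,N)$ of $\mathbb R^{N\times M}$.

**Definition 2.1.** A frame is *stably scalable* if it is an interior point of $\mathcal{SC}(M,N)$. A stably scalable frame is *minimal* if no proper subfamily is a stably scalable frame.

The equivalence of (ii) and (iii) below is classical; compare [1, 6]. We include the short proof.

**Proposition 2.2.** *For a frame $\Phi$ the following are equivalent:*

(i) *$\Phi$ is stably scalable.*

(ii) *There is no nonzero $Q\in S_N$ with $\operatorname{Tr}Q=0$ and $\langle Q\varphi_k,\varphi_k\rangle\ge0$ for all $k$.*

(iii) *$\Phi$ is strictly scalable and $\operatorname{span}X_\Phi=S_N$.*

*Proof.* (i)⇒(ii). Suppose such a $Q$ exists, and choose $v$ with $\langle Qv,v\rangle>0$. For $\varepsilon>0$ put $\psi_k=\varphi_k\pm\varepsilon v$, with the sign chosen so that $\pm\langle Q\varphi_k,v\rangle\ge0$. Then $\langle Q\psi_k,\psi_k\rangle>0$ for all $k$. A scaling $c$ of $\{\psi_k\}$ would give $\operatorname{Tr}Q=\sum_k c_k\langle Q\psi_k,\psi_k\rangle>0$. Hence (i) fails.

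(ii)⇒(iii). Let $\Gamma$ be the convex cone generated by $X_\Phi$. If $\mathrm{Id}$ is not an interior point of $\Gamma$, there is a nonzero $Q_0\in S_N$ with $\operatorname{Tr}Q_0\le0$ and $\langle Q_0\varphi_k,\varphi_k\rangle\ge0$ for all $k$. By (ii), the matrix $Q_0-N^{-1}(\operatorname{Tr}Q_0)\mathrm{Id}$ vanishes. Thus $Q_0$ is negative definite, which is impossible. So $\mathrm{Id}$ is an interior point of $\Gamma$. It follows that $X_\Phi$ spans $S_N$ and that $\mathrm{Id}-\varepsilon\sum_k\varphi_k\varphi_k^T\in\Gamma$ for small $\varepsilon>0$.

(iii)⇒(i). The linear system defining the scalings is surjective and has a positive solution. Both properties persist under small changes of its coefficients. ∎

By (ii), stable scalability is preserved when vectors are added, and when zero vectors or repeated copies are deleted. In particular, a minimal frame has no zero vector.

**Remark 2.3.** The functions $x\mapsto\langle F(x),h\rangle$, $h\in\mathbb R^d$, correspond bijectively to the traceless quadratic forms [9, Section 3.3]. Hence (ii) says that $0$ is an interior point of $\operatorname{co}F(\Phi)$. Steinitz's theorem states that an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ of its points. This gives the bound $N^2+N-2$ mentioned in the introduction.

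## 3. Stably Scalable Subframes and Matrices of Low Rank

The goal of this section is the following theorem.

**Theorem 3.1.** *Let $N\ge2$. Every stably scalable frame for $\mathbb R^N$ contains a stably scalable subframe with at most $N^2-N+2$ vectors.*

We first recall two tools. We then attach to each minimal frame a space spanned by matrices of rank at most two, and show that this space cannot be too small.

### 3.1. Background on Linear Algebra

**Lemma 3.2.** *If $Y_1,\dots,Y_m\in S_N$ and $\sum_iY_i=0$, then*
$$\sum_i\operatorname{rank}Y_i\ \ge\ 2\dim\sum_i\operatorname{ran}Y_i .$$

*Proof.* Put $n=\sum_i\operatorname{rank}Y_i$. The spectral decompositions of the $Y_i$ give $V\Delta V^T=0$, where $\Delta$ is an invertible diagonal $n\times n$ matrix and the columns of $V$ span $\sum_i\operatorname{ran}Y_i$. Hence $\operatorname{ran}(\Delta V^T)\subset\ker V$, and so $\operatorname{rank}V\le n-\operatorname{rank}V$. ∎

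The second tool is Rado's theorem on independent transversals [12]. Applied to the family in which a basis of $L_i$ is listed $t_i$ times, it reads as follows.

**Theorem 3.3 (Rado).** *Let $L_1,\dots,L_m$ be subspaces of $\mathbb R^N$, and let $t_1,\dots,t_m\ge0$ be integers with $\dim\sum_{i\in I}L_i\ge\sum_{i\in I}t_i$ for all $I\subset[m]$. Then there are subspaces $Z_i\subset L_i$ with $\dim Z_i=t_i$ whose sum is direct.*

### 3.2. Paired Weights in Minimal Frames

The idea of the next proof is that, for a minimal frame, at least two weights vanish on each facet of the polytope of scalings. This is Shephard's description of positive bases by Gale diagrams [13], specialized to our setting.

**Lemma 3.4.** *Let $\Phi$ be a minimal stably scalable frame with $M$ vectors. Then there are a subspace $W_0\subset S_N$ spanned by rank-one matrices and a finite set $\mathcal R\subset S_N\setminus W_0$ of matrices of rank at most two such that*
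$$W_0+\sum_{R\in\mathcal R}S(\operatorname{ran}R)=S_N \tag{3.1}$$
*and, with $W=W_0+\operatorname{span}\mathcal R$,*
$$M=2D-\big(\dim W_0+2\dim(W/W_0)\big). \tag{3.2}$$

*Proof.* Let
$$K=\Big\{c\in\mathbb R^M:\ \sum_kc_k\varphi_k\varphi_k^T\in\mathbb R\,\mathrm{Id}\Big\}.$$
By Proposition 2.2, $\dim K=M-D+1$, and $K$ contains a scaling $c^*$ with positive entries. Let $\ell_k$ be the restriction to $K$ of the $k$th coordinate functional. Choose an inclusion-minimal set $J\subset[M]$ such that every $\ell_k$ is a nonnegative combination of the $\ell_j$, $j\in J$.

Fix $j\in J$. By minimality of $J$ and Farkas' lemma, there is a vector in $K$ at which $\ell_j$ is negative and all $\ell_i$, $i\in J\setminus\{j\}$, are nonnegative. Adding a suitable positive multiple of $c^*$, we obtain $c\in K$ with
$$c_j=0\quad\text{and}\quad c_i>0\ \text{ for } i\in J\setminus\{j\}.$$
Suppose that $c_k>0$ for all $k\ne j$. Then $\{\varphi_k\}_{k\ne j}$ is strictly scalable. The span of its outer products contains $\mathrm{Id}$, and hence also $\varphi_j\varphi_j^T$, because $c^*_j>0$. By Proposition 2.2, this contradicts the minimality of $\Phi$.

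Thus $c_{j'}=0$ for some $j'\neq j$, and necessarily $j'\notin J$. Write $\ell_{j'}$ as a nonnegative combination of the $\ell_i$, $i\in J$. Evaluating at $c$ and at $c^*$ shows that $\ell_{j'}=\beta_j\ell_j$ with $\beta_j>0$. The map $j\mapsto j'$ is injective, again by minimality of $J$. Let $J_0$ consist of the indices which are neither in $J$ nor of the form $j'$, and put
$$R_j=\varphi_j\varphi_j^T+\beta_j\varphi_{j'}\varphi_{j'}^T,\qquad \mathcal R=\{R_j:j\in J\},\qquad W_0=\operatorname{span}\{\varphi_k\varphi_k^T:k\in J_0\}.$$
Since $\operatorname{ran}R_j=\operatorname{span}\{\varphi_j,\varphi_{j'}\}$ and $X_\Phi$ spans $S_N$, equation (3.1) holds.

Consider the surjective map
$$\Theta:\mathbb R^{J\cup J_0}\to W,\qquad \Theta y=\sum_{j\in J}y_jR_j+\sum_{k\in J_0}y_k\varphi_k\varphi_k^T .$$
Restriction of coordinates identifies $K$ with $\Theta^{-1}(\mathbb R\,\mathrm{Id})$, and $\mathrm{Id}\in W$. If $\Theta y=0$ and $y_j\ge0$ for all $j\in J$, then all entries of the corresponding element of $K$ are nonnegative, by the choice of $J$. Taking traces gives $y=0$. This shows both that $\dim W_0=\#J_0$ and that no $R_j$ lies in $W_0$.

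Finally, counting dimensions for the induced map onto $W/\mathbb R\,\mathrm{Id}$ gives
$$\#J+\#J_0=(\dim W-1)+(M-D+1).$$
As $M=2\#J+\#J_0$, we obtain $\#J=D-\dim W$, and (3.2) follows. ∎

### 3.3. Spaces Spanned by Matrices of Rank One and Two

**Proposition 3.5.** *Let $W_0\subset S_N$ be spanned by rank-one matrices. Let $\mathcal R\subset S_N\setminus W_0$ consist of matrices of rank at most two, and put $W=W_0+\operatorname{span}\mathcal R$. If (3.1) holds, then*
$$\dim W_0+2\dim(W/W_0)\ \ge\ 2N-2 .$$

*Proof.* Assume that the left-hand side is at most $2N-3$. We shall show that, after a suitable projection, all the ranges involved in (3.1) lie in a few small subspaces. A dimension count will then contradict (3.1).

**Step 1: A submodular function.** Choose a basis of $W_0$ consisting of rank-one matrices, which we call *singles*. Extend it to a basis $\mathcal X$ of $W$ by matrices of rank at most two, which we call *doubles*. Among all such extensions, take one with as many doubles of rank one as possible. Then:

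> (∗) Every matrix of rank at most one in $W$ is a linear combination of the rank-one members of $\mathcal X$.

Indeed, otherwise that matrix could be exchanged for a double of rank two.

For $A\subset\mathcal X$, let $w(A)$ be the number of singles in $A$ plus twice the number of doubles in $A$. Put
$$L_A=\sum_{Y\in A}\operatorname{ran}Y,\qquad g(A)=w(A)-2\dim L_A .$$
Every matrix in $W$ has range in $L_{\mathcal X}$, so (3.1) forces $L_{\mathcal X}=\mathbb R^N$. Thus $g(\mathcal X)\le-3$, while $g(\varnothing)=0$.

Let $A_0$ be inclusion-maximal among the sets at which $g$ attains its maximum. Put $\mathcal Y=\mathcal X\setminus A_0$, and let $\pi$ be the orthogonal projection onto $E=L_{A_0}^\perp$. For $A\subset\mathcal Y$ define
$$E_A=\pi L_A,\qquad \delta(A)=2\dim E_A-w(A)=g(A_0)-g(A_0\cup A).$$
Then $E_{\mathcal Y}=E$, and
$$\delta(\mathcal Y)\ge3,\qquad \delta(A)\ge1\ \text{ for all nonempty }A\subset\mathcal Y. \tag{3.3}$$
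Since $E_{A\cup A'}=E_A+E_{A'}$ and $E_{A\cap A'}\subset E_A\cap E_{A'}$, we also have
$$\delta(A\cup A')+\delta(A\cap A')\le\delta(A)+\delta(A'). \tag{3.4}$$
By (3.3), each single in $\mathcal Y$ has $\delta=1$, and each double in $\mathcal Y$ has rank two and $\delta=2$.

**Step 2: Clusters and blocks.** The following decomposition is modeled on that of a graph into rigid components; compare [11].

A *cluster* is an inclusion-maximal set $C\subset\mathcal Y$ with $\delta(C)=1$. By (3.3) and (3.4), distinct clusters are disjoint. Every single in $\mathcal Y$ lies in a cluster. A double in $\mathcal Y$ which lies in no cluster is called *free*.

A *block* is a set $B\subset\mathcal Y$ which is inclusion-maximal among the sets that contain a free double and satisfy $\delta\le2$. Every free double lies in a block.

If a block $B$ meets a cluster $C$, then $\delta(B\cup C)\le2+1-1$, so $C\subset B$. If $B\ne B'$ are blocks, then $\delta(B\cup B')\geq 3$ by maximality, so $\delta(B\cap B')\le1$. Consequently:

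> (∗∗) Each block is a union of clusters and of at least one free double. Two distinct blocks are disjoint or intersect in exactly one cluster.

**Step 3: Locating the ranges.** We claim that for each $R\in\mathcal R$, the space $\pi(\operatorname{ran}R)$ is zero or lies in some $E_C$ or $E_B$, where $C$ is a cluster and $B$ is a block. Write
$$R=R_0+\sum_{Y\in A}\lambda_YY,\qquad R_0\in\operatorname{span}A_0,\quad A\subset\mathcal Y,\quad\lambda_Y\ne0. \tag{3.5}$$
Then $\pi(\operatorname{ran}R)\subset E_A$. It therefore suffices to show that $A$, if nonempty, is contained in a cluster or a block.

The space $U=L_A+\operatorname{ran}R$ satisfies $\pi U=E_A$ and $\operatorname{ran}R_0\subset U\cap\ker\pi$. Hence $\dim U\ge\dim E_A+\operatorname{rank}R_0$. Lemma 3.2, applied to (3.5), gives $2+\operatorname{rank}R_0+w(A)\ge2\dim U$. Therefore
$$\delta(A)+\operatorname{rank}R_0\le2 .$$
If $\delta(A)=1$, then $A$ lies in a cluster. So let $\delta(A)=2$. Then $R_0=0$, and since $R\notin W_0$, the set $A$ contains a double. If this double is free, $A$ lies in a block. Otherwise the double belongs to a cluster $C$, and we put $A'=A\cap C$.

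Let $R'=\sum_{Y\in A'}\lambda_YY$ and $\rho=\operatorname{rank}R'$. As $A'$ contains a matrix of rank two, (∗) gives $\rho\ge2$. The range of $R'$ has codimension $\dim L_{A'}-\rho$ in $L_{A'}$, and $\pi$ induces a surjection $L_A/L_{A'}\to E_A/E_{A'}$. Thus
$$\dim(\operatorname{ran}R'+L_{A\setminus A'})\ \ge\ \dim L_A-\dim L_{A'}+\rho\ \ge\ \dim E_A-\dim E_{A'}+\rho .$$
We apply Lemma 3.2 to the relation $R=R'+\sum_{Y\in A\setminus A'}\lambda_YY$ and obtain
$$2+\rho+w(A)-w(A')\ \ge\ 2(\dim E_A-\dim E_{A'}+\rho).$$
Since $\delta(A)=2$, this says that $\delta(A')\ge\rho\ge2$. Now (3.4) yields $\delta(A\cup C)\le2+1-2=1$. By maximality of $C$ we have $A\subset C$, and the claim is proved.

**Step 4: Collapsing the clusters.** For a cluster $C$ we have $w(C)=2\dim E_C-1$. If $A$ is a union of clusters, then
$$\dim E_A\ \ge\ w(A)/2\ \ge\ \sum_{C\subset A}(\dim E_C-1).$$
By Theorem 3.3, there are subspaces $Z_C\subset E_C$ of codimension one whose sum $Z$ is direct. Let $\pi'$ be the orthogonal projection of $\mathbb R^N$ onto $E'=E\cap Z^\perp$, and note that $\pi'=\pi'\pi$.

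If $A$ is a union of clusters and free doubles, let $n_A$ be the number of its clusters plus twice the number of its free doubles. Then $w(A)=n_A+2\sum_{C\subset A}\dim Z_C$, whence
$$2\dim\pi'E_A\ \le\ 2\dim E_A-2\sum_{C\subset A}\dim Z_C\ =\ n_A+\delta(A),$$
with equality for $A=\mathcal Y$. Writing $n=n_{\mathcal Y}$, we get
$$\dim\pi'E_C\le1,\qquad 2\dim\pi'E_B\le n_B+2,\qquad 2\dim E'\ge n+3$$
for all clusters $C$ and blocks $B$.

Apply the map $Y\mapsto\pi'Y\pi'$ to (3.1). Each single lies in $A_0$ or in a cluster, so Step 3 shows that
$$S(E')=\sum_CS(\pi'E_C)+\sum_BS(\pi'E_B).$$
Clusters contained in a block can be omitted from the first sum. Let $n_0$ be the number of remaining clusters. Since $8\dim S(L)=2k(2k+2)$ when $\dim L=k$, we conclude that
$$(n+3)(n+5)\ \le\ 8n_0+\sum_B(n_B+2)(n_B+4). \tag{3.6}$$

**Step 5: Counting.** Form a set of $n$ points, with one point for each cluster and two for each free double. Let $p\geq 0$ be the number of blocks. By (∗∗), the blocks correspond to subsets of sizes $n_B$, any two of which share at most one point. In each block we can mark two points which lie in no other block. Exactly $n_0$ points lie in no block. It follows that
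$$\sum_Bn_B(n_B-1)\le n(n-1)-4p(p-1),\qquad \sum_Bn_B\le n-n_0+\frac{p(p-1)}2,\qquad n_0+2p\le n .$$
The first inequality holds because an ordered pair of distinct points lies in at most one block, and a pair of marked points from different blocks lies in none. The second is inclusion–exclusion.

As $(n_B+2)(n_B+4)=n_B(n_B-1)+7n_B+8$, the right-hand side of (3.6) is at most
$$n^2+6n+n_0+8p-\frac{p(p-1)}2\ \le\ n^2+8n+\frac{p(9-p)}2\ \le\ n^2+8n+10 .$$
The left-hand side of (3.6) equals $n^2+8n+15$. This is a contradiction. ∎

*Proof of Theorem 3.1.* Pass to a minimal stably scalable subframe, and let $M$ be its size. Lemma 3.4 and Proposition 3.5 give
$$M\le N(N+1)-(2N-2)=N^2-N+2. \qquad ∎$$

## 4. Sizes of Minimal Stably Scalable Frames

We now show that Theorem 3.1 is sharp, and that the possible sizes of minimal frames have no gaps.

**Theorem 4.1.** *Let $N\ge2$. A minimal stably scalable frame for $\mathbb R^N$ with $M$ vectors exists if and only if*
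$$\frac{N(N+1)}2\ \le\ M\ \le\ N^2-N+2 .$$

The proof uses the following test for minimality.

**Lemma 4.2.** *Let $\Psi\subset\mathbb R^N$ be finite with $\operatorname{span}X_\Psi=S_N$, and let $G$ be a combination of all the matrices $\psi\psi^T$, $\psi\in\Psi$, with positive coefficients. Suppose that no nonnegative solution $c$ of*
$$\sum_{\psi\in\Psi}c_\psi\,\psi\psi^T=G \tag{4.1}$$
*has exactly one zero entry. Then $G^{-1/2}\Psi$ is a minimal stably scalable frame.*

*Proof.* The matrix $G$ is positive definite, and the scalings of $\Phi=G^{-1/2}\Psi$ are the nonnegative solutions of (4.1). By Proposition 2.2, $\Phi$ is stably scalable. By hypothesis, deleting any one vector leaves a family which is not strictly scalable. Since adding vectors preserves stable scalability, $\Phi$ is minimal. ∎

*Proof of Theorem 4.1.* The two bounds are necessary by Proposition 2.2 and Theorem 3.1. For $M=D$, apply Lemma 4.2 to $\Psi=\{e_i\}\cup\{e_i+e_j:i<j\}$. Here $X_\Psi$ is a basis of $S_N$, so (4.1) has only its positive solution. It remains to treat $D+1\le M\le N^2-N+2$.

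**The vectors.** Put $s=\lfloor N/2\rfloor+1\ge2$. Split the coordinates into consecutive groups, so that
$$\mathbb R^N=H_1\oplus\dots\oplus H_s,\qquad \dim H_1=1,\quad \dim H_i=2\ \ (1<i<s),\quad \dim H_s\in\{1,2\}.$$
Exactly $N-s$ of the summands are planes. Define quadratic forms $h_1,\dots,h_s$ on $\mathbb R^N$ as follows. Let $h_1(x)=x_1^2$. If $H_i$ is a plane, let $h_i(x)$ be the product of the two coordinates belonging to $H_i$. If $H_s$ is a line, let $h_s(x)=-x_N^2$.

For $i<s$, choose a basis $U_i$ of $H_i$ on which $h_i=1$. For $j>1$, choose a basis $V_j$ of $H_j$ on which $h_j=-1$. In a plane, one may take $\{(1,1),(2,\frac12)\}$ and $\{(1,-1),(2,-\frac12)\}$. Write $U_1=\{a\}$, and fix $b_j\in V_j$ for each $j>1$. Let
$$P=\bigcup_{i<j}U_i\times V_j,\qquad\text{so that}\qquad \#P=\binom N2-(N-s).$$
Let $P'$ be any subset of $P$ containing the $s-1$ pairs $(a,b_j)$, and put
$$\Psi_1=\{u+v:(u,v)\in P\}\ \cup\ \{u-v:(u,v)\in P'\}\ \cup\ \{a,b_s\}.$$
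Let $\Psi_2$ consist of the $2(N-s)$ standard basis vectors which lie in the planes $H_i$, and let $\Psi=\Psi_1\cup\Psi_2$. Then
$$\#\Psi=D-s+2+\#P'.$$
As $\#P'$ runs from $s-1$ to $\#P$, this number takes every value from $D+1$ to $N^2-N+2$.

**The outer products span $S_N$.** Let $h$ be a quadratic form which vanishes on $\Psi$. Since it vanishes on $\Psi_2$, it agrees on each $H_i$ with a multiple $\theta_ih_i$. From $h(a)=0$ we get $\theta_1=0$. From
$$0=h(a+b_j)+h(a-b_j)=2(\theta_1-\theta_j)$$
we get $\theta_j=0$ for all $j$. The equations $h(u+v)=0$ now show that the bilinear form of $h$ vanishes on $U_i\times V_j$, and hence on $H_i\times H_j$, for $i<j$. Therefore $h=0$.

**No weight vanishes alone.** For a number $\Lambda>0$ to be chosen below, put
$$G=\sum_{\psi\in\Psi_1}\psi\psi^T+\Lambda\sum_{e\in\Psi_2}ee^T,$$
and let $c$ be a nonnegative solution of (4.1). The matrices $uv^T$, $(u,v)\in P$, are linearly independent. Comparing the off-diagonal blocks in (4.1) therefore gives
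$$c_{u+v}=c_{u-v}\ \text{ for }(u,v)\in P',\qquad c_{u+v}=1\ \text{ for }(u,v)\in P\setminus P'. \tag{4.2}$$
The form $\sum_ih_i$ equals $1$ at $a$, equals $-1$ at $b_s$, and vanishes on the rest of $\Psi$. Pairing it with (4.1) gives
$$c_a=c_{b_s}. \tag{4.3}$$
Next, the form $\tilde h=\sum_i(3-2i)h_i$ vanishes on $\Psi_2$. It is at least $1$ on $\Psi_1$, because
$$\tilde h(a)=1,\qquad \tilde h(b_s)=2s-3,\qquad \tilde h(u\pm v)=2(j-i)\ \text{ for }(u,v)\in U_i\times V_j .$$
Pairing it with (4.1) gives $\sum_{\psi\in\Psi_1}c_\psi\le\kappa$, where $\kappa=\sum_{\psi\in\Psi_1}\tilde h(\psi)$ does not depend on $\Lambda$. Choose $\Lambda>\kappa\max_{\psi\in\Psi_1}\|\psi\|^2$. Then
$$c_e=\langle Ge,e\rangle-\sum_{\psi\in\Psi_1}c_\psi\langle\psi,e\rangle^2\ \ge\ \Lambda-\kappa\max_{\psi\in\Psi_1}\|\psi\|^2>0\qquad\text{for }e\in\Psi_2. \tag{4.4}$$
By (4.2)–(4.4), each entry of $c$ is positive or equals another entry. Lemma 4.2 completes the proof. ∎

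Repeating a vector of an extremal frame shows that the bound in Theorem 3.1 is attained among frames of any prescribed size $M\ge N^2-N+2$.

**Remark 4.3.** Frames which require more than $D$ vectors are in special position. Suppose that $\Phi$ is stably scalable and that any $d$ columns of $F(\Phi)$ are linearly independent. Carathéodory's theorem expresses $0$ as a convex combination of $d+1$ columns, and none of the coefficients can vanish. By Remark 2.3, the corresponding $D$ vectors form a stably scalable frame.

We close with the application to lattices. A lattice in $\mathbb R^N$ is *extreme* if it is a local maximum of the sphere packing density among lattices. In this context, a finite family $\Phi$ is called *perfect* if $X_\Phi$ spans $S_N$, and *eutactic* if it is strictly scalable. Voronoi's theorem [15] states that a lattice is extreme if and only if its minimal vectors form a perfect and eutactic family; see also Barnes's criteria [1, 2]. It is classical that a perfect and eutactic subfamily is enough. Theorem 3.1 bounds the size of the subfamily that is needed.

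**Corollary 4.4.** *A lattice in $\mathbb R^N$, $N\ge2$, is extreme if and only if some set of at most $N^2-N+2$ pairs $\pm v$ of its minimal vectors is perfect and eutactic. For $N\ge3$, the bound cannot be replaced by any number smaller than $N^2-N$.*

*Proof.* Choose one vector from each pair. By Proposition 2.2, being perfect and eutactic is the same as being stably scalable. The first claim thus follows from Voronoi's theorem and Theorem 3.1.

For the second claim, consider the root lattice $\mathbb D_N$, $N\ge3$. Its $N^2-N$ pairs of minimal vectors are represented by $e_i\pm e_j$, $i<j$. These vectors form a tight frame whose outer products span $S_N$, so $\mathbb D_N$ is extreme. In any scaling, the $(i,j)$ entry forces $e_i+e_j$ and $e_i-e_j$ to have the same weight. By Lemma 4.2, this frame is minimal. ∎

We do not know whether an extreme lattice in dimension $N\ge3$ can require $N^2-N+1$ or $N^2-N+2$ pairs.
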